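# A Hold-Out Proof of the Learning Guarantees for Multiple Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

The main guarantee of Cortes et al. [2020] for Agnostic Learning with Multiple Objectives (ALMO) bounds the expected loss of every hypothesis, under every admissible mixture of base losses, in terms of an empirical Rademacher complexity. We give a short proof of a corrected form of this guarantee. The proof reads the Rademacher signs as a split of the sample into a training part and a hold-out part. It needs only Hoeffding's lemma and the inequalities of Jensen and Markov, with no ghost sample and no McDiarmid inequality.

A correction is unavoidable. We show that the published theorem is false, and that its covering term $M\epsilon$ must be raised to $2M\epsilon$, the value we obtain. Our confidence term is at most the published one for the usual regression and classification losses that vanish on correct predictions. For general losses it can be larger by a factor of $\sqrt2$, whereas the textbook repair of the original proof costs a factor of at least $3$.

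## 1 Motivation

A learner with several base losses rarely knows how they should be weighted. It therefore needs a generalization bound that holds for a whole set $\Lambda$ of mixture weights at once. Cortes et al. [2020] state such a bound as their Theorem 2. From it they deduce their Theorem 3, a bound on the worst-case mixture, which determines the regularization used by their algorithm.

Their proof follows the analysis of agnostic federated learning by Mohri et al. [2019]. It checks a bounded-difference condition, applies McDiarmid's inequality, appeals to symmetrization, and takes a union bound over a cover of $\Lambda$. Two steps are missing. First, symmetrization gives the *expected* Rademacher complexity, while the theorem features the *empirical* one. Second, the complexity changes when a point of the cover is replaced by a nearby weight vector, and this change is not accounted for.

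The simplest alternative we know is due to Súkeník and Lampert [2022], who apply the textbook Rademacher bound to each base loss and take a union bound. That argument is short because it cites the single-loss bound, whose proof rests on a ghost sample and McDiarmid's inequality [Koltchinskii and Panchenko, 2002, Bartlett and Mendelson, 2002]. The empirical form uses McDiarmid's inequality a second time, and ends with the confidence term $3\sqrt{\log(2/\delta)/(2m)}$ for losses in $[0,1]$ [Mohri et al., 2018, Theorem 3.3]. Treating the losses separately also yields the mixture of their complexities, which can exceed the complexity of their mixture. Self-bounding arguments improve the confidence term when the complexity is small [Oneto et al., 2013], but they rely on stronger concentration inequalities.

We replace symmetrization and both uses of McDiarmid's inequality with one observation. Choose a hypothesis using only the points whose Rademacher sign is $-1$. The points whose sign is $+1$ then form an independent test set for it. With the right rule for this choice, on every sample, the largest generalization gap is at most twice the empirical Rademacher complexity plus an average of test-set deviations. Thus only sums of conditionally independent variables have to be controlled.

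Several ingredients have precedents. Measuring complexity by comparing two halves of a sample is the idea behind the maximal discrepancy of Bartlett et al. [2002] and the permutational complexity of Tolstikhin et al. [2015]. Syrgkanis [2017] also works with hypotheses fitted to half of a sample. Averaging an exponential bound over splits by convexity goes back to the treatment of U-statistics by Hoeffding [1963], and Blum et al. [1999] use convexity similarly for cross-validation. The union bound over a cover is that of Mohri et al. [2019]. We have not seen the selection rule, the resulting proof, or the counterexample elsewhere.

Section 2 fixes the notation and recalls the published bounds. Section 3 states our guarantees and compares them with those bounds. Section 4 shows that our covering term is optimal. The proofs of Theorems 2 and 4 are in Appendix A.

## 2 Learning Scenario

In this section, we recall the setting of Cortes et al. [2020] and identify the property of the losses that our proof uses.

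The sample $S=(z_1,\dots,z_m)$, with $z_i=(x_i,y_i)$, is drawn i.i.d. from a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$. The hypothesis set $\mathcal H$ consists of maps $\mathcal X\to\mathcal Y$, and the base losses are $\ell_1,\dots,\ell_p\colon\mathcal Y\times\mathcal Y\to[0,M]$. We adopt the usual measurability convention that suprema over $\mathcal H$ can be restricted to a countable subset.

Write $\mathcal L_k(h)$ and $\widehat{\mathcal L}_k(h)$ for the expectation and the sample average of $\ell_k(h(x),y)$. For $\lambda$ in the simplex $\Delta_p$, let $\ell_\lambda=\sum_k\lambda_k\ell_k$, and define $\mathcal L_\lambda$ and $\widehat{\mathcal L}_\lambda$ likewise. Their suprema over a set $\Lambda\subseteq\Delta_p$ are the agnostic losses $\mathcal L_\Lambda$ and $\widehat{\mathcal L}_\Lambda$. As in Mohri et al. [2019], covers are taken in $\ell_1$ distance, and $\Lambda_\epsilon\subseteq\Lambda$ denotes a smallest $\epsilon$-cover of $\Lambda$.

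The empirical Rademacher complexity of a family $\mathcal F$ of real functions is

$$\widehat{\mathfrak R}_S(\mathcal F)=\mathbb E_{\sigma}\Big[\sup_{f\in\mathcal F}\frac1m\sum_{i=1}^m\sigma_if(z_i)\Big]\ge0,$$

where $\sigma$ is uniform on $\{-1,+1\}^m$. We write $\widehat{\mathfrak R}_S(\mathcal G,\lambda)$ for the complexity of $\{(x,y)\mapsto\ell_\lambda(h(x),y):h\in\mathcal H\}$.

The *Lipschitz assumptions* of Cortes et al. [2020] are that each $\ell_k$ is $M_k$-Lipschitz on $\mathcal Y\times\mathcal Y$, and that $\|(h(x),y)-(h(x'),y')\|\le\mathcal D_{\mathcal H}$ for all $h\in\mathcal H$ and all $(x,y),(x',y')\in\mathcal X\times\mathcal Y$. We take the norm to be Euclidean, although our Theorem 2 does not depend on this choice. Their Theorem 2 asserts that, with probability at least $1-\delta$, for all $h\in\mathcal H$ and $\lambda\in\Lambda$,

$$\mathcal L_\lambda(h)\le\widehat{\mathcal L}_\lambda(h)+2\widehat{\mathfrak R}_S(\mathcal G,\lambda)+M\epsilon+\mathcal D_{\mathcal H}\sum_{k=1}^p\lambda_kM_k\sqrt{\frac{\log(|\Lambda_\epsilon|/\delta)}{2m}}.\tag{1}$$

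If $\sum_k\lambda_kM_k\le\beta$ on $\Lambda$, their Theorem 3 asserts that, with the same probability, for all $h\in\mathcal H$,

$$\mathcal L_\Lambda(h)\le\widehat{\mathcal L}_\Lambda(h)+2\beta\widehat{\mathfrak R}_S(\mathcal H)+M\epsilon+\beta\mathcal D_{\mathcal H}\sqrt{\frac{\log(|\Lambda_\epsilon|/\delta)}{2m}}.\tag{2}$$

### 2.1 Relationship between Oscillation and Lipschitz Constants

Our confidence terms depend on the losses only through their *oscillations*

$$c_k=\sup_{h\in\mathcal H}\ \sup_{(x,y),(x',y')}\big|\ell_k(h(x),y)-\ell_k(h(x'),y')\big|,\qquad c_\lambda=\sum_{k=1}^p\lambda_kc_k.$$

We always have $c_k\le M$, and the Lipschitz assumptions give $c_k\le\mathcal D_{\mathcal H}M_k$. The second inequality has slack when correct predictions incur no loss.

**Proposition 1.** *Under the Lipschitz assumptions, suppose that $\ell_k(y,y)=0$ for all $y\in\mathcal Y$. Suppose also that either (a) $\mathcal Y$ is convex, or (b) some $h\in\mathcal H$ takes two values at distance $\operatorname{diam}\mathcal Y$. Then $c_k\le\mathcal D_{\mathcal H}M_k/\sqrt2$.*

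*Proof.* Let $d=\operatorname{diam}\mathcal Y$. Since $\ell_k\ge0$, it suffices to bound $\ell_k(u,y)$ for $u,y\in\mathcal Y$.

In case (a), taking $x=x'$ shows that $\mathcal D_{\mathcal H}\ge d$. With $w=(u+y)/2$, we have $\ell_k(u,y)\le M_k\|(u,y)-(w,w)\|\le M_kd/\sqrt2$.

In case (b), $\mathcal D_{\mathcal H}\ge\sqrt2\,d$, and $\ell_k(u,y)\le M_k\|(u,y)-(y,y)\|\le M_kd$. □

Case (a) covers regression on an interval and the prediction of probability vectors. Case (b) covers binary and one-hot labels, provided that some hypothesis is not constant.

## 3 Learning Guarantees

In this section, we state our forms of (1) and (2), numbered as in Cortes et al. [2020].

**Theorem 2.** *Let the base losses take values in $[0,M]$. For any $\epsilon>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$, all $h\in\mathcal H$ and $\lambda\in\Lambda$ satisfy*

$$\mathcal L_\lambda(h)\le\widehat{\mathcal L}_\lambda(h)+2\widehat{\mathfrak R}_S(\mathcal G,\lambda)+2M\epsilon+c_\lambda\sqrt{\frac{\log(|\Lambda_\epsilon|/\delta)}{m}}\tag{3}$$

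*and*

$$\mathcal L_\lambda(h)\le\widehat{\mathcal L}_\lambda(h)+2\max_{\mu\in\Lambda_\epsilon}\widehat{\mathfrak R}_S(\mathcal G,\mu)+M\epsilon+c_\lambda\sqrt{\frac{\log(|\Lambda_\epsilon|/\delta)}{m}}.\tag{4}$$

*Under the Lipschitz assumptions, $c_\lambda\le\mathcal D_{\mathcal H}\sum_k\lambda_kM_k$.*

Appendix A.1 contains the complete proof.

To pass to the agnostic loss we use the contraction lemma, as Cortes et al. do. It states that, for $\mathcal Y\subseteq\mathbb R$ and $\beta$-Lipschitz functions $\varphi_1,\dots,\varphi_m\colon\mathcal Y\to\mathbb R$,

$$\mathbb E_\sigma\sup_{h\in\mathcal H}\sum_i\sigma_i\varphi_i(h(x_i))\le\beta\,\mathbb E_\sigma\sup_{h\in\mathcal H}\sum_i\sigma_ih(x_i)$$

[Ledoux and Talagrand, 1991; Mohri et al., 2018, Lemma 5.7]. With $\varphi_i=\ell_\mu(\cdot,y_i)$, it gives $\widehat{\mathfrak R}_S(\mathcal G,\mu)\le\beta\widehat{\mathfrak R}_S(\mathcal H)$ whenever $\sum_k\mu_kM_k\le\beta$. Substituting this in (4) and taking the supremum over $\lambda\in\Lambda$ proves the following.

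**Theorem 3.** *Under the Lipschitz assumptions, let $\mathcal Y\subseteq\mathbb R$ and let $\sum_k\lambda_kM_k\le\beta$ on $\Lambda$. Put $c_\Lambda=\sup_{\lambda\in\Lambda}c_\lambda$, so that $c_\Lambda\le\beta\mathcal D_{\mathcal H}$. For any $\epsilon>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$, all $h\in\mathcal H$ satisfy*

$$\mathcal L_\Lambda(h)\le\widehat{\mathcal L}_\Lambda(h)+2\beta\widehat{\mathfrak R}_S(\mathcal H)+M\epsilon+c_\Lambda\sqrt{\frac{\log(|\Lambda_\epsilon|/\delta)}{m}}.\tag{5}$$

These results differ from the published statements in two places.

**The covering term.** Inequality (3) has $2M\epsilon$ where (1) has $M\epsilon$. Section 4 shows that this change is necessary. The agnostic bound (5) keeps $M\epsilon$.

**The confidence term.** When Proposition 1 applies to the base losses, our confidence terms are at most the published ones. In particular, (5) then proves (2) exactly as stated. For general losses, our terms can be larger by a factor of $\sqrt2$, and in this respect we fall short of the published statement. We do not know whether this factor can be removed. The original argument does not remove it, because it omits the passage from the expected to the empirical complexity.

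Inequality (2) also holds as stated, without the conditions of Proposition 1, whenever $|\Lambda_\epsilon|\ge p^2/\delta$. To see this, follow Súkeník and Lampert [2022] in treating each base loss separately. Lemma 5 below with confidence $\delta/p$, followed by contraction, gives

$$\mathcal L_\Lambda(h)\le\widehat{\mathcal L}_\Lambda(h)+2\beta\widehat{\mathfrak R}_S(\mathcal H)+\beta\mathcal D_{\mathcal H}\sqrt{\log(p/\delta)/m},$$

and in this range $2\log(p/\delta)\le\log(|\Lambda_\epsilon|/\delta)$.

## 4 Optimality of the Covering Term

In this section, we show that the coefficient $2$ of $M\epsilon$ in (3) cannot be lowered, even if the complexity and confidence terms are multiplied by an arbitrary constant. The guarantees above do not depend on this result.

**Theorem 4.** *[Proof in Appendix A.2.] Fix $a<2$, $C>0$ and $\delta\in(0,1)$. There exist $\epsilon>0$, a sample size $m$, and a learning problem satisfying the Lipschitz assumptions, with $M=M_k=1$, $\mathcal D_{\mathcal H}=2$, $\Lambda$ convex and $|\Lambda_\epsilon|=1$, such that for every sample some $h\in\mathcal H$ and $\lambda\in\Lambda$ satisfy*

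$$\mathcal L_\lambda(h)>\widehat{\mathcal L}_\lambda(h)+C\,\widehat{\mathfrak R}_S(\mathcal G,\lambda)+aM\epsilon+C\sqrt{\frac{\log(1/\delta)}{m}}.\tag{6}$$

With $a=1$ and $C=2$, the theorem shows that (1) can fail with probability one. The same example applies if the empirical complexity is replaced by its expectation, or if the cover is taken in any $\ell_r$ norm with $r\ge1$.

## 5 Conclusion

We proved the ALMO learning guarantees, in corrected form, by treating the Rademacher signs as a hold-out split. The argument reaches the empirical complexity directly and never requires the concentration of a supremum. Its covering term is optimal. It remains open whether the factor $\sqrt2$ in the confidence term is needed for general losses.

## A Proof of Theorems

### A.1 Proof of Theorem 2

We use Hoeffding's lemma [Hoeffding, 1963]: if a random variable $\xi$ has mean zero and lies in an interval of length $c$, then $\mathbb E\,e^{t\xi}\le e^{t^2c^2/8}$ for all real $t$. Write $Pf=\mathbb E_{z\sim\mathcal D}f(z)$.

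**Lemma 5.** *Let $\mathcal F$ be a countable family of measurable functions with values in $[0,M]$, each satisfying $\sup f-\inf f\le c$. For any $\delta\in(0,1)$, with probability at least $1-\delta$, all $f\in\mathcal F$ satisfy*

$$Pf-\frac1m\sum_{i=1}^mf(z_i)\le2\widehat{\mathfrak R}_S(\mathcal F)+c\sqrt{\frac{\log(1/\delta)}m}.$$

*Proof.* The case $c=0$ is trivial. Let $c>0$, and suppose first that $\mathcal F$ is finite. For a sign vector $\sigma$ with $n_\sigma$ positive entries, let $f_\sigma\in\mathcal F$ maximize

$$W_\sigma(f)=n_\sigma Pf-\sum_{i:\,\sigma_i=-1}f(z_i),$$

with ties broken in a fixed order. This choice does not depend on the points with $\sigma_i=+1$. Denote the deviation of $f_\sigma$ on those points, and its average over the signs, by

$$V_\sigma=\sum_{i:\,\sigma_i=+1}\big(Pf_\sigma-f_\sigma(z_i)\big),\qquad V=\mathbb E_\sigma V_\sigma .$$

For every sample and every $f\in\mathcal F$,

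$$\frac12\sum_{i=1}^m\big(Pf-f(z_i)\big)=\mathbb E_\sigma W_\sigma(f)\le\mathbb E_\sigma W_\sigma(f_\sigma)=\mathbb E_\sigma\Big[\sum_{i=1}^m\sigma_if_\sigma(z_i)+V_\sigma\Big]\le m\widehat{\mathfrak R}_S(\mathcal F)+V.\tag{7}$$

It remains to bound $V$. Fix $\sigma$ and condition on the points with $\sigma_i=-1$. Then $V_\sigma$ is a sum of $n_\sigma$ independent centered variables, each in an interval of length $c$. Hoeffding's lemma gives $\mathbb E_S\,e^{tV_\sigma-t^2c^2n_\sigma/8}\le1$. Since $\mathbb E_\sigma n_\sigma=m/2$, Jensen's inequality gives

$$\mathbb E_S\,e^{tV-t^2c^2m/16}\le\mathbb E_\sigma\mathbb E_S\,e^{tV_\sigma-t^2c^2n_\sigma/8}\le1.$$

Take $t=\frac4c\sqrt{\log(1/\delta)/m}$. By Markov's inequality, with probability at least $1-\delta$,

$$V\le\frac{tc^2m}{16}+\frac{\log(1/\delta)}t=\frac c2\sqrt{m\log(1/\delta)}.$$

Substituting this in (7) and multiplying by $2/m$ proves the finite case.

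A countable $\mathcal F$ is an increasing union of finite families. A sample that violates the bound for $\mathcal F$ violates it for all but finitely many of these families, so Fatou's lemma completes the proof. □

*Proof of Theorem 2.* Let $\tau=\sqrt{\log(|\Lambda_\epsilon|/\delta)/m}$. Since $|\mathcal L_k(h)-\widehat{\mathcal L}_k(h)|\le c_k$, both bounds are trivial when $\tau\ge1$. Assume that $\tau<1$, and set

$$v_k(h)=\mathcal L_k(h)-\widehat{\mathcal L}_k(h)-\tau c_k\ \in\ [-(1+\tau)M,\ (1-\tau)M].$$

Apply Lemma 5 to the loss $\ell_\mu$ for each $\mu\in\Lambda_\epsilon$, with $c=c_\mu$ and confidence $\delta/|\Lambda_\epsilon|$. By the union bound, with probability at least $1-\delta$,

$$\sum_k\mu_kv_k(h)\le2\widehat{\mathfrak R}_S(\mathcal G,\mu)\qquad\text{for all }h\in\mathcal H,\ \mu\in\Lambda_\epsilon.$$

Given $\lambda\in\Lambda$, choose $\mu\in\Lambda_\epsilon$ with $\|\lambda-\mu\|_1\le\epsilon$. If numbers $a_1,\dots,a_p$ lie in an interval of length $w$, then subtracting its midpoint from each of them shows that

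$$\Big|\sum_k(\lambda_k-\mu_k)a_k\Big|\le\frac{w\epsilon}2.\tag{8}$$

With $a_k=v_k(h)$ and $w=2M$, we obtain

$$\sum_k\lambda_kv_k(h)\le2\widehat{\mathfrak R}_S(\mathcal G,\mu)+M\epsilon,\tag{9}$$

which implies (4).

For fixed $h$ and $\sigma$, the numbers $a_k=\frac1m\sum_i\sigma_i\ell_k(h(x_i),y_i)$ lie in $[-M(m-n_\sigma)/m,\ Mn_\sigma/m]$, an interval of length $M$. Apply (8), take the supremum over $h$, and average over $\sigma$. This gives $\widehat{\mathfrak R}_S(\mathcal G,\mu)\le\widehat{\mathfrak R}_S(\mathcal G,\lambda)+M\epsilon/2$, which together with (9) proves (3). □

### A.2 Proof of Theorem 4

We construct weights near a single center that make one hypothesis overfit the sample, while all the other hypotheses have the same constant loss.

*Proof.* Choose $q\in[3/4,1)$ with $1+q>a$. Set $\alpha=1/(2q^2)\in(1/2,1)$ and $\epsilon=2\alpha(1-q)$. These numbers do not depend on $m$, and they satisfy $2\alpha-1=(1+q)\epsilon$.

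*The problem.* Let $x$ be uniform on $\mathcal X=\{1,\dots,m^2\}$, and let $\mathcal T$ be the collection of all subsets of $\mathcal X$. Let $\mathcal Y$ consist of orthonormal vectors $e_{T,b}$, for $T\in\mathcal T$ and $b\in\{0,1\}$. The label is a fixed element of $\mathcal Y$. There is one hypothesis for each $T\in\mathcal T$, and one base loss for each $\omega\in\{0,1\}^{\mathcal T}$:

$$h_T(x)=e_{T,\mathbf 1[x\in T]},\qquad\ell_\omega(e_{T,b},y)=|\omega_T-b|.$$

Distinct points of $\mathcal Y\times\mathcal Y$ are at distance between $\sqrt2$ and $2$. The Lipschitz assumptions therefore hold with $M=M_k=1$ and $\mathcal D_{\mathcal H}=2$.

A weight vector $\lambda$ is a distribution over $\omega$. If $r_T=\lambda\{\omega:\omega_T=1\}$, then the $\lambda$-mixed loss of $h_T$ equals $1-r_T$ on $T$ and $r_T$ outside $T$.

*The weights.* Let $\pi$ be the distribution under which the $\omega_T$ are independent Bernoulli$(q)$ variables, and let $\nu$ be the point mass at $\omega=0$. Define

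$$\mu=\alpha\pi+(1-\alpha)\nu,\qquad\Lambda=\{\lambda\in\Delta_p:\|\lambda-\mu\|_1\le\epsilon\}.$$

The set $\Lambda$ is convex, and $\{\mu\}$ is an $\epsilon$-cover of it.

Given a sample, let $U=\{x_1,\dots,x_m\}$. The component $\alpha\pi$ places mass $\alpha(1-q)=\epsilon/2$ on $\{\omega:\omega_U=0\}$. Obtain $\lambda$ from $\mu$ by moving this mass to the vector whose only nonzero coordinate is $\omega_U$. Then $\lambda\in\Lambda$, and

$$r_U=\alpha q+\alpha(1-q)=\alpha,\qquad r_T=\alpha q^2=\tfrac12\quad\text{for }T\ne U.$$

*The gap.* The mixed loss of $h_U$ is $1-\alpha$ on $U$ and $\alpha$ outside $U$. Since $U$ has probability at most $1/m$,

$$\mathcal L_\lambda(h_U)-\widehat{\mathcal L}_\lambda(h_U)\ge(2\alpha-1)\Big(1-\frac1m\Big)=(1+q)\,\epsilon\Big(1-\frac1m\Big).$$

*The complexity.* Every other hypothesis has constant loss $1/2$. The family of mixed losses thus consists of just two functions $f$ and $g$, with $|f-g|\le1$. On any sample,

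$$\widehat{\mathfrak R}_S(\mathcal G,\lambda)=\frac1{2m}\,\mathbb E_\sigma\Big|\sum_i\sigma_i(f-g)(z_i)\Big|\le\frac1{2\sqrt m}.$$

As $m\to\infty$, the lower bound on the gap tends to $(1+q)\epsilon>a\epsilon$. The two terms of (6) that involve $C$ tend to zero, uniformly over samples. Hence, for $m$ large enough, (6) holds for every sample. □
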